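# How Many Gradient Steps Does Personalization Take? Exploration Design for Model-Based Meta RL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-based meta RL personalizes a controller by running an exploration policy on a new user and taking a gradient step on the resulting trajectory. Its regret guarantee contains an adaptation error that is regarded as unavoidable. The exploration policy is a design choice, however, and it shapes the Hessian of the adaptation loss. We ask whether it can remove this error, and with how many gradient steps. For linear users with $n$ states and $m$ inputs we find the exact number of steps needed for vanishing error on an open set of users. One step is enough if and only if $m\ge n$. Otherwise the answer is the least $k$ for which the $k$-partite Turán graph on $n+m$ vertices has at least $n(n+1)/2$ edges, which is $n/(2m-1)+O(1)$. With fewer steps, almost every user retains a bias under every exploration policy of bounded power. With that many, a single policy gives mean squared error $O(1/H)$ from a trajectory of length $H$. We also show that $\lceil n/m\rceil+1$ steps suffice for any compact set of stable users, and that one step can yield the optimal controller even when it cannot yield the correct model.

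**Keywords:** Model-based RL, Meta Learning, System Identification, Experiment Design

## 1. Introduction

A navigation system that serves many drivers faces different dynamics with each of them. Song et al. (2022) address this with a meta dynamics model. Each new user drives once under an exploration policy $\pi^e$, the model takes one gradient step on that trajectory, and a planner acts on the result. Their regret bound has a term that decays with the number of users and a term proportional to $\sqrt{\epsilon_{\rm model}}$, where $\epsilon_{\rm model}$ is the error of the best meta model after adaptation. They treat this error as beyond the designer's control.

However, $\epsilon_{\rm model}$ depends on $\pi^e$. In ordinary regression, an orthogonal design makes one gradient step equal to least squares. In a dynamical system the regressors include the state, which is generated by the very user we want to learn. A step size that suits one user then fails for the next, even when the model class is correct and the trajectory is infinitely long. An exploration policy can counter this by feedback, but it has only $m$ inputs with which to shape $n+m$ regressors. **If the exploration policy is designed as well as possible, how many gradient steps does it take to make the adaptation error vanish?**

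We answer this question for linear dynamics. A rule with $k$ steps has no bias when the Hessian has only $k$ prescribed eigenvalues. The largest dimension of a manifold of such Hessians is a Turán number, while the dynamics impose $n(n+1)/2$ equations on the Hessian. Comparing these numbers suggests a threshold. We prove that, when $m<n$, no choice of initialization beats this threshold and no degeneracy prevents reaching it. A policy that does not know the user attains it.

This paper makes four contributions: 1) we determine the exact number of steps for all $n$ and $m$. 2) We give a feedback exploration policy that attains it, and show that no fixed linear policy works with any finite number of steps. 3) We determine the worst-case number for compact sets of stable users to within one step. 4) We show that one step suffices for asymptotically optimal control near almost every stabilizable system, even where the model error cannot vanish.

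## 2. Related Works

### 2.1 Gradient-based Adaptation

The adaptation rule of Song et al. (2022) comes from MAML (Finn et al., 2017). Learned preconditioners are a common extension (Park and Oliva, 2019). For linear regression, Collins et al. (2022) express the error after adaptation through the task covariances, which they take as given. Sufficiently expressive nonlinear parametrizations can imitate other learning algorithms in one step (Finn and Levine, 2018), so step counts are relative to a parametrization. We use the standard linear one.

The closest result is due to Cole et al. (2025), on in-context learning of linear systems without inputs. They prove an error floor for a class of one-layer linear transformers in dimension one, and trace it to the dependence of the covariance on the task. They also obtain error $O(\log H/H)$ by unrolling $O(\log H)$ Richardson iterations. For gradient adaptation, our lower bound covers multiple steps, all dimensions and all bounded-power input policies. Our upper bound uses inputs to make the number of steps independent of $H$, and the two bounds match.

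### 2.2 Experiment Design and Covariance Assignment

Active system identification designs inputs to reduce the statistical error of a fully optimized estimator (Wagenmaker et al., 2021; Ito and Proutiere, 2026). We design them to remove the bias of a truncated optimizer. The idea that experiments can make a biased model useful for control comes from identification for control (Gevers, 2005).

Several of our ingredients are classical:

- Gradient descent terminates when its step sizes invert the Hessian's eigenvalues (Young, 1953).
- The linear constraint on achievable covariances underlies covariance control (Hotz and Skelton, 1987; Georgiou, 2002).
- Prescribing the spectrum of a structured matrix is an inverse eigenvalue problem (Fan and Pall, 1957; Landau, 1994). Transversality to isospectral manifolds is a standard tool there (Barrett et al., 2017).

Our transversality proof bounds the dimension of varieties of orthogonal representations of complete multipartite graphs. Conca and Welker (2019) study such varieties, and Casabella and Sammartano (2025) stratify them for complete graphs.

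## 3. Preliminaries

Let $n,m\ge1$ and $d=n+m$. A user is a matrix $\theta=[A\ B]\in\mathbb R^{n\times d}$ with dynamics
$$s_{h+1}=\theta z_h+w_h,\qquad z_h=(s_h,a_h),\qquad s_0=0.$$
The noises $w_h\sim N(0,W)$ are independent, and $W\succ0$ is shared by all users. A matrix is *stable* if its spectral radius is below one. A user is *stabilizable* if $A+BK$ is stable for some $K$. "Almost every" refers to Lebesgue measure, and $\mathbb S^d$ denotes the symmetric $d\times d$ matrices.

For a trajectory $\tau$ of length $H$, put
$$\widehat\Sigma=\frac1H\sum_{h<H}z_hz_h^\top,\qquad \widehat\Gamma=\frac1H\sum_{h<H}s_{h+1}z_h^\top,\qquad \xi=\widehat\Gamma-\theta\widehat\Sigma .$$
The loss $\ell(\vartheta)=\frac1{2H}\sum_h\|s_{h+1}-\vartheta z_h\|^2$ has gradient $\vartheta\widehat\Sigma-\widehat\Gamma$. A *$k$-step rule* consists of a meta model $\theta_0$, a preconditioner $M\succ0$ and step sizes $\alpha_1,\dots,\alpha_k>0$, all shared by the users. It returns $U(\tau)=\theta_k$, where
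$$\theta_i=\theta_{i-1}-\alpha_i\nabla\ell(\theta_{i-1})M .$$
The rule of Song et al., applied to a Gaussian linear model, is the case $k=1$, $M=I$.

Let $q(\lambda)=\prod_i(1-\alpha_i\lambda)$ and $\tilde q(\lambda)=(1-q(\lambda))/\lambda$. Induction on $k$ gives
$$U(\tau)-\theta=(\theta_0-\theta)\,q(\widehat\Sigma M)+\xi M\,\tilde q(\widehat\Sigma M).\tag{1}$$

Finally, let $E=[I_n\ 0]$ and $L_\theta\Sigma=E\Sigma E^\top-\theta\Sigma\theta^\top$. *Gains* $g=(K,V)$, with $V\succ0$, define the policy $a_h\sim N(Ks_h,V)$. If $F=A+BK$ is stable, the stationary covariance of $z_h$ is
$$\Sigma(\theta,g)=\begin{pmatrix}X&XK^\top\\KX&KXK^\top+V\end{pmatrix},\qquad X=FXF^\top+BVB^\top+W.\tag{2}$$
The map $g\mapsto\Sigma(\theta,g)$ is a diffeomorphism from stabilizing gains onto $\{\Sigma\succ0:L_\theta\Sigma=W\}$. Its inverse reads $K$ and $V$ from the blocks, and Lyapunov's theorem gives stability.

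## 4. Exploration for Few-Step Adaptation

The second term of (1) is statistical noise. The first is a bias, which the exploration policy influences through $\widehat\Sigma$. The policy's task is to steer $\widehat\Sigma$ towards a solution of
$$\Sigma\succeq0,\qquad L_\theta\Sigma=W,\qquad(\theta_0-\theta)\,q(\Sigma M)=0,\tag{3}$$
without knowing $\theta$.

We start from a nominal user $\bar\theta$ and stabilizing gains $\bar g$, with covariance $\bar\Sigma$. We describe the target by a smooth residual $\psi(\theta,\Sigma)\in\mathbb R^e$, defined near $(\bar\theta,\bar\Sigma)$ and vanishing at that point. The residual is *steerable* if its derivative in $\Sigma$ at that point maps $\ker L_{\bar\theta}$ onto $\mathbb R^e$. In that case there is a linear map $R$ such that
$$\phi(\theta,y):=\psi\big(\theta,\Sigma(\theta,\bar g+Ry)\big)\quad\text{satisfies}\quad\partial_y\phi(\bar\theta,0)=I.$$
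Let $\Psi(\Gamma,\Sigma)$ be a globally Lipschitz function equal to $\psi(\Gamma\Sigma^{-1},\Sigma)$ near $(\bar\theta\bar\Sigma,\bar\Sigma)$.

The policy divides its one trajectory into epochs of lengths $2^j$, $j\ge0$. In epoch $j$ it uses the gains $\bar g+Ry_j$ and records that epoch's empirical moments. Starting from $y_0=0$, it updates
$$y_{j+1}=\mathrm{Proj}_{\mathcal Y}\big(y_j-\Psi(\widehat\Gamma_j,\widehat\Sigma_j)\big),\tag{4}$$
where $\mathcal Y$ is a small closed ball around zero. Pseudocode is in Appendix B.

In our main construction for $m<n$, the residual depends on $\Sigma$ alone. The policy then forms no estimate of the dynamics. It regulates the spectrum of its own Gram matrix, and the gradient steps identify the user.

## 5. Analysis

An exploration policy may be randomized, history dependent and different for each $H$. We impose one condition on it.

**Assumption (Bounded Power).** For the user under consideration, $\sup_H\max_{h<H}\mathbb E\|z_h\|^2<\infty$.

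A rule and a bounded-power policy *personalize* a set $\mathcal U$ of users if
$$\sup_{\theta\in\mathcal U}\mathbb E\|U(\tau)-\theta\|^2=O(1/H).$$
The KL divergence between the true and adapted transitions at $z$ is $\frac12\|W^{-1/2}(U(\tau)-\theta)z\|^2$. Thus personalization means that $\epsilon_{\rm model}$, averaged over $\tau$ and over any fixed distribution of $z$ with finite second moments, is $O(1/H)$.

We first show why the gains must change along the trajectory.

**Proposition 1 (Fixed Gains).** *Fix gains that stabilize $\bar\theta$, and a neighborhood $\mathcal U$ of $\bar\theta$. There is $c>0$ such that, for every $k\ge1$ and every $k$-step rule,*
$$\sup_{\theta\in\mathcal U}\ \liminf_{H\to\infty}\mathbb E\|U(\tau)-\theta\|^2\ge e^{-ck}.$$
*The same holds for any estimator that is a polynomial of degree at most $k$ in $(\widehat\Gamma,\widehat\Sigma)$.*

For general policies, the answer involves the Turán number
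$$T(d,k)=\max\Big\{\sum_{i<j}r_ir_j:\ r_i\in\mathbb Z_{\ge0},\ r_1+\dots+r_k=d\Big\},$$
which is attained by nearly equal parts. Define
$$k^*(n,m)=\begin{cases}1,&m\ge n,\\ \min\big\{k:\ T(n+m,k)\ge\binom{n+1}2\big\},&m<n.\end{cases}$$
The next two theorems are our main result.

**Theorem 2 (Necessity).** *Fix a rule with fewer than $k^*(n,m)$ distinct step sizes. For almost every user $\theta$ and every bounded-power policy, even one that knows $\theta$,*
$$\liminf_{H\to\infty}\mathbb E\min\{1,\|U(\tau)-\theta\|^2\}>0.$$
*This also holds for singular $W$, including deterministic dynamics.*

The theorem covers discrete actions, and $a_h$ may equally stand for any $m$ features of the history. Its proof also shows that retuning the rule with $H$, within a compact family of such rules, cannot personalize a set of positive measure.

**Theorem 3 (Sufficiency).** *Fix $k^*(n,m)$ distinct positive step sizes. For almost every stabilizable $\bar\theta$, there are $\theta_0$, $M$ and a policy of the form (4) that personalize a neighborhood of $\bar\theta$ in $k^*(n,m)$ steps. If $m<n$, every $\theta_0$ works.*

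*Moreover, for almost every $W\succ0$, some $k^*(n,m)$-step rule with $M=I$ personalizes a nonempty open set.*

**Corollary 4.** *The least number of steps that can personalize a nonempty open set of users is $k^*(n,m)$. If $m<n$, then*
$$\frac{n+m}{2m-1}\le k^*(n,m)\le\Big\lceil\frac n{2m-1}\Big\rceil+1,$$
*and no finite number of steps with a common step size suffices. In particular, $k^*(n,1)=n+1$.*

Theorem 3 is local. About twice as many steps handle arbitrarily large populations.

**Theorem 5 (Compact Populations).** *Every compact set $\mathcal K$ of users with stable $A$ can be personalized in $\lceil n/m\rceil+1$ steps. If $\mathcal K$ contains a neighborhood of a user with $B=0$, at least $\lceil n/m\rceil$ steps are necessary.*

For a single input, $n+1$ is therefore the exact answer for every such $\mathcal K$ with nonempty interior.

Finally, the adapted model is only a means to a policy. Fix the cost $s^\top C_ss+a^\top C_aa$, with $C_s,C_a\succ0$, and let $K^\star(\theta)$ be the optimal feedback for long-run average cost. When $m\ge n$, Theorem 3 recovers this feedback in one step by recovering the model. When $m<n$, it can be recovered without the model.

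**Theorem 6 (One Step for Control).** *Let $m<n$. For almost every stabilizable $\bar\theta$, there are a one-step rule and a policy of the form (4) such that, for every $\theta$ near $\bar\theta$,*
$$K^\star(U(\tau))-K^\star(\theta)=O_P(H^{-1/2}).$$
*The excess average cost of this controller is $O_P(1/H)$.*

By Theorem 2, the adapted model here stays wrong for almost every user. An unavoidable $\epsilon_{\rm model}$ therefore need not cause a lasting loss in control.

## 6. Example

The system of Song et al. has a 14-dimensional state. For $n=14$, the formula gives:

| Inputs $m$ | 1 | 2 | 3 | 4–6 | 7–13 | $\ge14$ |
|---|---|---|---|---|---|---|
| Steps $k^*$ | 15 | 6 | 4 | 3 | 2 | 1 |

Their system has 7 instructions, or 21 with variable playback speed. For a linear model with 7 one-hot instructions, Theorem 2 rules out unbiased one-shot adaptation for almost every user. With 21 inputs this obstruction disappears. The example only illustrates the dimensions: their model is a deep network, and our constructions use continuous actions.

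## 7. Summary

For linear users, exploration design can remove the bias of gradient adaptation, and the number of steps this requires is exactly $k^*(n,m)$. The results concern long trajectories in fixed dimension. We have not optimized their constants, and the preconditioner in Theorem 5 can be badly conditioned. We leave open the threshold for rules that use a different preconditioner at each step.

## References

- W. Barrett, S. Fallat, H. T. Hall, L. Hogben, J. C.-H. Lin and B. Shader. Generalizations of the strong Arnold property and the minimum number of distinct eigenvalues of a graph. *Electron. J. Combin.*, 2017.
- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- L. Casabella and A. Sammartano. The variety of orthogonal frames. arXiv:2512.25058, 2025.
- F. Cole, Y. Zhao, Y. Lu and T. Zhang. In-context learning of linear dynamical systems with transformers: approximation bounds and depth-separation. *NeurIPS*, 2025.
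- L. Collins, A. Mokhtari and S. Shakkottai. How does the task landscape affect MAML performance? *CoLLAs*, 2022.
- A. Conca and V. Welker. Lovász–Saks–Schrijver ideals and coordinate sections of determinantal varieties. *Algebra Number Theory*, 2019.
- K. Fan and G. Pall. Imbedding conditions for Hermitian and normal matrices. *Canad. J. Math.*, 1957.
- C. Finn, P. Abbeel and S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. *ICML*, 2017.
- C. Finn and S. Levine. Meta-learning and universality. *ICLR*, 2018.
- T. Georgiou. The structure of state covariances and its relation to the power spectrum of the input. *IEEE Trans. Automat. Control*, 2002.
- M. Gevers. Identification for control: from the early achievements to the revival of experiment design. *Eur. J. Control*, 2005.
- A. Hotz and R. Skelton. Covariance control theory. *Int. J. Control*, 1987.
- K. Ito and A. Proutiere. Optimal centered active excitation in linear system identification. arXiv:2604.05518, 2026.
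- H. J. Landau. The inverse eigenvalue problem for real symmetric Toeplitz matrices. *J. Amer. Math. Soc.*, 1994.
- H. Mania, S. Tu and B. Recht. Certainty equivalence is efficient for linear quadratic control. *NeurIPS*, 2019.
- E. Park and J. Oliva. Meta-curvature. *NeurIPS*, 2019.
- Y. Song, Y. Yuan, W. Sun and K. Kitani. Online no-regret model-based meta RL for personalized navigation. *L4DC*, 2022.
- A. Wagenmaker, M. Simchowitz and K. Jamieson. Task-optimal exploration in linear dynamical systems. *ICML*, 2021.
- D. Young. On Richardson's method for solving linear systems with positive definite matrices. *J. Math. Phys.*, 1953.

## Appendix A. Proofs

We use two standard facts about semialgebraic sets (Bochnak et al., 1998) and their analogues for complex constructible sets. Projections do not increase dimension. The dimension of a set is at most that of its projection plus that of its largest fiber.

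### A.1 Proof of Theorem 2

We first reduce the statement to algebra.

**Lemma 7.** *If a bounded-power policy gives $U(\tau)\to\theta$ in probability along a sequence $H\to\infty$, then (3) has a solution.*

*Proof.* The matrix $\xi=\frac1H\sum_hw_hz_h^\top$ is an average of martingale differences, so $\mathbb E\|\xi\|^2=O(1/H)$. Summing the expansion of $s_{h+1}s_{h+1}^\top$ gives
$$L_\theta\widehat\Sigma=\frac1H\sum_hw_hw_h^\top+\theta\xi^\top+\xi\theta^\top-\frac1Hs_Hs_H^\top,$$
which tends to $W$ in probability. By Markov's inequality, $\widehat\Sigma$ lies in a fixed compact set with probability at least $1/2$.

We can therefore choose realizations along a subsequence for which $\widehat\Sigma$ converges, $L_\theta\widehat\Sigma\to W$, $\xi\to0$ and $U(\tau)\to\theta$. By (1), the limit solves (3). The same argument applies if the rule varies with $H$ and converges to a rule. ∎

It remains to show that (3) is solvable only on a null set of users. We have $m<n$, since otherwise there is nothing to prove. Let $k<k^*$ now denote the number of distinct step sizes, and let $\lambda_1,\dots,\lambda_k$ be their reciprocals.

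Replace $\Sigma$ by $M^{1/2}\Sigma M^{1/2}$, and multiply $\theta,\theta_0,E$ on the right by $M^{-1/2}$. This reduces us to $M=I$. The argument below does not use the form of $E$.

Group the matrices $\Sigma$ by the multiplicities $r_i\ge0$ of the eigenvalues $\lambda_i$, and put $r=\sum_ir_i$. Choosing these eigenspaces, and then a symmetric operator on their orthogonal complement, shows that a group has dimension at most
$$\binom{d+1}2-\sum_i\binom{r_i+1}2.$$

Fix $\Sigma$ and let $\mathcal R=\ker q(\Sigma)$, which has dimension $r$. The last equation of (3) says that $\theta=\theta_0$ on $\mathcal R^\perp$. If $r<n$, then $\mathrm{rank}(\theta-\theta_0)<n$, which describes a null set. So suppose $r\ge n$.

The space $\mathcal R$ is invariant under $\Sigma$, and $\Sigma$ is positive definite on it. Hence $\theta$ is determined by the $n\times r$ matrix $\Theta=\theta\Sigma^{1/2}|_{\mathcal R}$, and the equation $L_\theta\Sigma=W$ prescribes $\Theta\Theta^\top$. If this Gram matrix has rank $\rho\le n$, the possible $\Theta$ form a Stiefel manifold of dimension
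$$\rho r-\binom{\rho+1}2\le nr-\binom{n+1}2.$$
The users arising from this group therefore form a set of dimension at most $nd+\Phi-\binom{n+1}2$, where
$$\Phi=\binom{d+1}2-\sum_i\binom{r_i+1}2-n(d-r).$$

If $k=1$, then $\Phi=\binom{m+1}2-\binom{r-n+1}2<\binom{n+1}2$.

If $k\ge2$ and $r<d$, the smallest $r_i$ is at most $(d-1)/2\le n-1$. Raising it by one changes $\Phi$ by $n-r_i-1\ge0$. Thus $\Phi$ is maximized at $r=d$, where
$$\Phi=\sum_{i<j}r_ir_j\le T(d,k)<\binom{n+1}2.$$

In both cases the dimension is below $nd$. There are finitely many groups, so the theorem follows. ∎

### A.2 The Exploration Policy

Write $\|\cdot\|_p$ for the $L^p$ norm, $2\le p<\infty$. Constants may depend on $p$.

**Lemma 8.** *Let users and gains range over compact sets. Suppose that, for each user, all the matrices $A+BK$ contract a common norm, with contraction factor and norm equivalence uniform over users. Let the gains be chosen adaptively, and let the initial state have bounded moments of all orders. Then $\|z_h\|_p=O(1)$ and $\|\xi\|_p=O(H^{-1/2})$.*

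*If the gains are held at $g$ on a deterministic interval of length $l$, that interval's empirical moments are within $O(l^{-1/2})$, in $L^p$, of $(\theta\Sigma(\theta,g),\Sigma(\theta,g))$.*

*Proof.* Contraction bounds the moments of $z_h$, and Burkholder's inequality bounds $\xi$.

On the interval, write $s_{h+1}=Fs_h+\zeta_h$ and $S=\sum_hs_hs_h^\top$. Then
$$S-FSF^\top-l\,(BVB^\top+W)$$
is a sum of two boundary terms and a martingale whose increments are bounded in $L^p$. It is therefore $O(\sqrt l)$ in $L^p$. The map $S\mapsto S-FSF^\top$ has a uniformly bounded inverse, so $\|S-lX\|_p=O(\sqrt l)$, with $X$ as in (2). Each remaining block of the empirical moments equals the corresponding affine function of $S/l$ plus a martingale average. ∎

**Lemma 9 (Steering).** *Let $\psi$ be steerable. For every sufficiently small $\mathcal Y$, there is a neighborhood $\mathcal U$ of $\bar\theta$ on which policy (4) has bounded power and the following holds. Each $\theta\in\mathcal U$ has a matrix $\Sigma_\theta$ with $\psi(\theta,\Sigma_\theta)=0$ such that, uniformly over $\mathcal U$,*
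$$\|\widehat\Sigma-\Sigma_\theta\|_p=O(H^{-1/2}),\qquad \big\|U(\tau)-\theta-(\theta_0-\theta)q(\Sigma_\theta M)\big\|_2=O(H^{-1/2}).$$
*The initial state may be random, as in Lemma 8.*

*Proof.* Shrink $\mathcal Y$, and then $\mathcal U$, so that on $\mathcal U\times\mathcal Y$:

- Lemma 8 applies, using a Lyapunov norm of the nominal closed loop.
- $\Psi$, evaluated at the stationary moments, equals $\phi$.
- $\|I-\partial_y\phi\|\le\frac12$, and $\|\phi(\theta,0)\|$ is at most half the radius of $\mathcal Y$.

Then $y\mapsto y-\phi(\theta,y)$ is a $\frac12$-contraction of $\mathcal Y$ into itself. Let $y_\theta$ be its fixed point, and put $\Sigma_\theta=\Sigma(\theta,\bar g+Ry_\theta)$. Projection is nonexpansive and $\Psi$ is Lipschitz, so Lemma 8 gives
$$\|y_{j+1}-y_\theta\|_p\le\tfrac12\|y_j-y_\theta\|_p+O(2^{-j/2}).$$
Hence $\|y_j-y_\theta\|_p=O(2^{-j/2})$.

Epoch $j$, whether complete or not, therefore contributes $O(2^{j/2})$ in $L^p$ to $\sum_h(z_hz_h^\top-\Sigma_\theta)$. Summing over epochs proves the first bound. The second follows from (1) and Hölder's inequality. ∎

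We will use the following criterion. Let $\mathcal O\subset\mathbb S^d$ be a manifold through $\bar\Sigma$, with tangent space $\mathcal T$ there, and suppose
$$L_{\bar\theta}(\mathcal T)=\mathbb S^n.\tag{5}$$
Then $\mathcal T+\ker L_{\bar\theta}=\mathbb S^d$, so a local defining submersion $\psi(\Sigma)$ of $\mathcal O$ is steerable. If also $q(\Sigma M)=0$ on $\mathcal O$, Lemma 9 personalizes a neighborhood of $\bar\theta$ from every $\theta_0$.

### A.3 A Maximal Rank Lemma

The next lemma shows that the dimension count of Section A.1 is attained.

**Lemma 10.** *Suppose $k\ge2$ and $T(d,k)\ge\binom{n+1}2$. Split $\{1,\dots,d\}$ into $k$ blocks of nearly equal sizes $r_i$. Call a pair of $n\times d$ matrices $(X,Y)$ good if there is no nonzero symmetric $P$ for which $X^\top PX-Y^\top PY$ is block diagonal. Then all real pairs outside the zero set of some nonzero polynomial are good.*

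*Proof.* Goodness is the injectivity of a linear map whose entries are real polynomials in $(X,Y)$. It suffices to find one good complex pair, since some maximal minor is then a nonzero polynomial. We work over $\mathbb C$, with bilinear forms.

Write $T_j=T(j,k)$ and $f(j)=jn-\binom j2$. For every integer $j\ge0$,
$$f(j)=\binom{n+1}2-\frac{(n-j)(n-j+1)}2\le T_d.\tag{6}$$
The symmetric matrices of rank $\rho\ge1$ have dimension $f(\rho)$, or $f(\rho)-1$ up to scaling. It is therefore enough to prove that, for each $P$ of rank $\rho$, the pairs that make $X^\top PX-Y^\top PY$ block diagonal have codimension at least $f(\rho)$.

Stack the columns of $X$ and $Y$ into $d$ vectors of $\mathbb C^{2n}$, equipped with the form $P\oplus(-P)$. The condition says that vectors in different blocks are orthogonal. Passing to the quotient by the radical preserves codimension. We may thus take $d$ vectors in a nondegenerate space of dimension $N=2\rho$.

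**Stratification.** Let $\mathcal V$ be the span of all the vectors, let $\mathcal I=\mathcal V\cap\mathcal V^\perp$, and let $t=\dim\mathcal I$. The space $\mathcal V/\mathcal I$ is a nondegenerate subspace of $\mathcal I^\perp/\mathcal I$, and the latter has dimension $N-2t$.

The images of the blocks span mutually orthogonal subspaces of $\mathcal V/\mathcal I$. Their sum is nondegenerate, so each is nondegenerate and the sum is direct. Let $v_i$ be their dimensions and $v=\sum_iv_i$. Then
$$0\le v_i\le r_i,\qquad v+t\le d,\qquad v+2t\le N.\tag{7}$$

Write $e(\mathbf x)=\sum_{i<j}x_ix_j$. A configuration with these invariants is specified by three choices:

1. The isotropic space $\mathcal I$, with $t(N-t)-\binom{t+1}2$ parameters.
2. The orthogonal subspaces, each chosen in the orthogonal complement of the previous ones, with $v(N-2t-v)+e(\mathbf v)$ parameters.
3. The vectors in their preimages, with at most $\sum_ir_i(v_i+t)$ parameters.

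Subtract these counts from $dN$, and use $e(\mathbf r)-e(\mathbf r-\mathbf v)=dv-\sum_ir_iv_i-e(\mathbf v)$ and $e(\mathbf r)=T_d$. The stratum has codimension at least
$$c=(d-v-t)(N-v-t)+\binom{t+1}2+T_d-e(\mathbf r-\mathbf v).$$
We show that $c\ge f(\rho)$ for all integers satisfying (7).

**Reduction to the boundary.** Suppose the last two inequalities in (7) are strict. Then some $v_i<r_i$, and raising it by one preserves (7). This changes $c$ by at most
$$-(d-v-t)-(N-v-t)+1+(d-v-1)=v+2t-N<0.$$
So we may assume that $v+t=d$ or $v+2t=N$. If $v+t=d$, then $e(\mathbf r-\mathbf v)\le\binom t2$, and $c\ge T_d\ge f(\rho)$ by (6).

**The remaining case.** If $v+2t=N$, then $v=2\sigma$ is even and $\rho=\sigma+t$. Hence
$$c-f(\rho)\ge\Delta(\sigma,t):=t(d-2\sigma-t)+\binom{t+1}2+T_d-T_{d-2\sigma}-f(\sigma+t).$$
The terms in $t^2$ cancel, so $\Delta$ is affine in $t\in[0,d-2\sigma]$. It suffices to check the two endpoints.

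At $t=d-2\sigma$, nonnegativity follows from (6) and $T_t\le\binom t2$.

For $t=0$, put $\delta_j=T_j-T_{j-1}=\lfloor j(1-1/k)\rfloor$. Since $k\ge2$, we have $\delta_j-\delta_{j-2}\ge1$. The increments
$$\Delta(\sigma,0)-\Delta(\sigma-1,0)=\delta_{d-2\sigma+2}+\delta_{d-2\sigma+1}-(n-\sigma+1)$$
therefore decrease with $\sigma$, so $\Delta(\sigma,0)$ is concave. It equals zero at $\sigma=0$. At $\sigma=\lfloor d/2\rfloor$ it equals $T_d-f(\sigma)\ge0$. It is thus nonnegative throughout. ∎

### A.4 Proof of Theorem 3 and Corollary 4

If $F=A+BK$ is stable and $Z=\binom IK$, then
$$L_\theta(ZSZ^\top)=S-FSF^\top\tag{8}$$
is an invertible function of $S\in\mathbb S^n$. In particular, $L_\theta$ is onto for every stabilizable user.

**Case $m\ge n$.** Take any stabilizable $\bar\theta$, with stabilizing gains $(\bar K,\bar V)$ and covariance $\bar\Sigma$. Let $M=(\alpha_1\bar\Sigma)^{-1}$, and let $\theta_0-\bar\theta$ consist of the first $n$ rows of $[-\bar K\ \ I_m]$. This matrix has rank $n$ and annihilates $\bar Z=\binom I{\bar K}$.

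For $\theta$ near $\bar\theta$, project the columns of $\bar Z$ orthogonally onto $\ker(\theta_0-\theta)$. The result $Z_\theta$ is smooth in $\theta$. By (8) and continuity,
$$\mathbb S^d=\{Z_\theta SZ_\theta^\top:S\in\mathbb S^n\}\oplus\ker L_{\bar\theta}.$$
Let $\psi(\theta,\Sigma)$ be the second component of $\Sigma-\bar\Sigma$. Its derivative in $\Sigma$ is the identity on $\ker L_{\bar\theta}$, so it is steerable. Where it vanishes,
$$(\theta_0-\theta)q(\Sigma M)=(\theta_0-\theta)(\bar\Sigma-\Sigma)\bar\Sigma^{-1}=0.$$
Lemma 9 finishes this case. To obtain $M=I$, take $\alpha_1$ small, $\bar\Sigma=I/\alpha_1$, and any $\bar\theta$ with $\bar\theta\bar\theta^\top=I-\alpha_1W$.

**Case $m<n$.** Let $k=k^*$ and $\Lambda=\bigoplus_i\alpha_i^{-1}I_{r_i}$, with the blocks of Lemma 10. Suppose an invertible $G$ satisfies
$$L_{\bar\theta}(G\Lambda G^\top)=W,\qquad (EG,\bar\theta G)\text{ is good}.\tag{9}$$
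Set
$$\bar\Sigma=G\Lambda G^\top,\qquad M=(GG^\top)^{-1},\qquad\mathcal O=\{GQ\Lambda Q^\top G^\top:Q\text{ orthogonal}\}.$$
On $\mathcal O$ the matrix $\Sigma M$ is similar to $\Lambda$, so $q(\Sigma M)=0$.

Since the step sizes are distinct, the tangent space at $\bar\Sigma$ consists of the matrices $GSG^\top$, where $S$ is symmetric with zero diagonal blocks. With $(X,Y)=(EG,\bar\theta G)$, the image of such a matrix under $L_{\bar\theta}$ is $XSX^\top-YSY^\top$. A symmetric $P$ is orthogonal to all these images exactly when $X^\top PX-Y^\top PY$ is block diagonal. Goodness therefore gives (5), and a neighborhood of $\bar\theta$ is personalized.

To solve (9), we use a consequence of Fubini's theorem in local coordinates: *under a smooth submersion, almost every point of the image has a preimage outside any given null set.*

Consider the map $(\theta,G)\mapsto(\theta,L_\theta(G\Lambda G^\top))$ on stabilizable $\theta$ and invertible $G$. It is a submersion, because $G\mapsto G\Lambda G^\top$ is one and $L_\theta$ is onto. By (2), its image contains every $(\theta,W')$ with $\theta$ stabilizable and $W'\succ0$.

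Every pair $(X,Y)$ with $\mathrm{rank}\,X=n$ has the form $(EG,\theta G)$. So the polynomial of Lemma 10 pulls back to a nonzero polynomial in $(\theta,G)$, and goodness fails only on a null set. It follows that, for some $W'\succ0$, condition (9) with $W'$ in place of $W$ is solvable for almost every stabilizable user.

Choose an invertible $C$ with $CW'C^\top=W$. The change of basis
$$(A,B,G)\mapsto(CAC^{-1},\,CB,\,(C\oplus I_m)G)$$
sends $(X,Y)$ to $(CX,CY)$. It preserves goodness, stabilizability and null sets, so it gives the claim for $W$.

For $M=I$, take a good pair with $\mathrm{rank}\,X=n$. After left multiplication we may assume $X=EQ$ with $Q$ orthogonal. Then $(EQ,\theta Q)$ is good for almost every $\theta$. For each integer $c\ge1$, the map $\theta\mapsto L_\theta(cQ\Lambda Q^\top)$ is a submersion from the matrices of rank $n$ onto $\{W:W\prec cEQ\Lambda Q^\top E^\top\}$. These sets exhaust $\mathbb S^n$. Thus, for almost every $W\succ0$, some user satisfies (9) with $G=Q$ and step sizes $\alpha_i/c$, for some $c$. ∎

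**Proof of Corollary 4.** The first claim and the claim about a common step size follow from Theorems 2 and 3. For a partition of $d$, the inequality $\sum_{i<j}r_ir_j\ge\binom{n+1}2$ is equivalent to
$$\sum_ir_i^2\le(2m-1)n+m^2.$$
The left side is at least $d^2/k$ and the right side is at most $(2m-1)d$, which gives the lower bound. For the upper bound, take one part of size $m$ and split $n$ into parts of size at most $2m-1$. ∎

### A.5 Proof of Theorem 5

For stable $A$, let $X_A$ solve $X_A=AX_AA^\top+W$.

**A common spectrum.** Choose $0<a<b$ with $aI\prec X_A\prec bI$ on $\mathcal K$. Put $k=\lceil n/m\rceil+1$ and $\lambda_i=(b/a)^{i-1}$. Let $D$ be the positive diagonal matrix with $D_{jj}^2=\lambda_{\lceil j/m\rceil}/a$. By Weyl's monotonicity theorem, the increasing eigenvalues $\mu_j$ of $X'=DX_AD$ satisfy
$$\lambda_{\lceil j/m\rceil}<\mu_j<\lambda_{\lceil j/m\rceil+1}.$$
Split them into $m$ chains according to $j$ modulo $m$. A chain of length $l$ strictly interlaces $\lambda_1,\dots,\lambda_{l+1}$.

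By the converse of Cauchy's interlacing theorem (Fan and Pall, 1957), a real diagonal matrix can be bordered symmetrically by one row and column to have any spectrum that its entries interlace. Strict interlacing forces every entry of the border vector to be nonzero. Border each chain, using $(\lambda_1)$ for an empty chain. Take the direct sum and undo the diagonalization of $X'$. This gives
$$\Sigma'=\begin{pmatrix}X'&C\\C^\top&*\end{pmatrix}$$
in an isospectral manifold $\mathcal O'$ that does not depend on $A$, with eigenvalues in $\{\lambda_1,\dots,\lambda_k\}$. The pair $(X',C)$ is controllable, because each chain has distinct entries and its own border vector without zeros.

The map from $\mathcal O'$ to the upper left block is a submersion at $\Sigma'$. Indeed, if $P$ is orthogonal to the image of its derivative, then $P\oplus0$ commutes with $\Sigma'$. This gives $PX'=X'P$ and $PC=0$, so $P=0$ by controllability.

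**Small inputs.** Let $G_\varepsilon=D^{-1}\oplus\varepsilon I_m$, and consider the equation
$$L_\theta(G_\varepsilon\Sigma'G_\varepsilon)=W,\qquad\Sigma'\in\mathcal O'.$$
At $\varepsilon=0$, we have just found for each $\theta\in\mathcal K$ a solution at which the derivative in $\Sigma'$ is onto. By the implicit function theorem and compactness, such solutions exist for all $\theta\in\mathcal K$ and all sufficiently small $\varepsilon>0$.

The feedback matrices of the covariances in $G_\varepsilon\mathcal O'G_\varepsilon$ are uniformly $O(\varepsilon)$. By compactness there is $\kappa>0$ such that, for every user in $\mathcal K$, all matrices $A+BK$ with $\|K\|\le\kappa$ contract a Lyapunov norm of $A$, uniformly. Fix $\varepsilon$ small enough that these feedback matrices have norm below $\kappa/2$.

Take $M=G_\varepsilon^{-2}$ and $\alpha_i=1/\lambda_i$. With $\mathcal O=G_\varepsilon\mathcal O'G_\varepsilon$, criterion (5) holds at every user in $\mathcal K$. Thus finitely many open sets cover $\mathcal K$, each personalized by this same rule and its own policy. We may take all these policies to use only feedback of norm at most $\kappa$.

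**One policy.** Run the gains $(0,I)$ for $\lceil\sqrt H\rceil$ steps and compute the least-squares estimate. For any fixed $\delta>0$, Lemma 8 with $p=8$ shows that it lies within $\delta$ of $\theta$, except with probability $O(H^{-2})$.

Take $2\delta$ below a Lebesgue number of the cover. Select a member that contains all users of $\mathcal K$ within $\delta$ of the estimate, or any member if the estimate is undefined. Run its policy for the remaining steps.

The initial segment changes $\widehat\Sigma$ by $O(H^{-1/2})$ in $L^p$. On the event of a correct selection, Lemma 9 and (1) therefore give squared error $O(1/H)$ in expectation. Under any selection, $U(\tau)$ has bounded fourth moment by Lemma 8. By Cauchy–Schwarz, an incorrect selection contributes only $O(1/H)$.

**Lower bound.** Suppose $km<n$, and consider users with $B=0$. For almost every stable $A$, the matrix $\theta_0-\theta$ has rank $n$. Any solution of (3) then has $\dim\ker q(\Sigma M)\ge n$. Since $\Sigma M$ is diagonalizable, some $\ker(\Sigma-\alpha_i^{-1}M^{-1})$ has dimension greater than $m$. This kernel contains a nonzero vector of the form $(x,0)$.

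Because $B=0$, the upper left block of $\Sigma$ is $X_A$. Hence
$$\det\big(X_A-\alpha_i^{-1}EM^{-1}E^\top\big)=0.$$
This determinant is analytic on the connected set of stable matrices. It is nonzero at $A=\rho I$ for $\rho$ close to one, so it vanishes only on a null set. Thus (3) has no solution for some user in $\mathcal K$, and Lemma 7 completes the proof. ∎

### A.6 Proof of Theorem 6

The stabilizable users form an open connected set: move $A$ linearly to a stable $A+BK$, and then scale the user to zero. On this set,
$$K^\star=-(C_a+B^\top PB)^{-1}B^\top PA,$$
where $P$ is the stabilizing Riccati solution. The derivative of the Riccati equation in $P$ is the invertible Lyapunov operator of the optimal closed loop. So $K^\star$ is analytic, by the implicit function theorem.

For $\dot K\in\mathbb R^{m\times n}$, let $\mathcal D_\theta(\dot K)$ be the derivative of $K^\star$ in the direction $(\dot A,\dot B)=(B\dot K,0)$. At $A=0$,
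$$\mathcal D_\theta(\dot K)=-(C_a+B^\top C_sB)^{-1}B^\top C_sB\,\dot K,$$
which is invertible when $B$ has rank $m$. By analyticity, $\mathcal D_\theta$ is invertible for almost every stabilizable user.

Take such a $\bar\theta$, with stabilizing gains $(\bar K,\bar V)$ and covariance $\bar\Sigma$. Set $\alpha_1=1$, $M=\bar\Sigma^{-1}$ and $\theta_0=\bar\theta+\bar B[-\bar K\ \ I]$. Define
$$\psi(\theta,\Sigma)=K^\star\big(\theta+(\theta_0-\theta)(I-\Sigma M)\big)-K^\star(\theta).$$
It vanishes at $(\bar\theta,\bar\Sigma)$.

By (2), $[-K\ \ I]\,\Sigma(\bar\theta,(K,\bar V))=[0\ \ \bar V]$. Differentiating in $K$ gives a direction $\dot\Sigma\in\ker L_{\bar\theta}$ with
$$[-\bar K\ \ I]\,\dot\Sigma M=[\dot K\ \ 0].$$
The derivative of $\psi$ in this direction is $-\mathcal D_{\bar\theta}(\dot K)$, so $\psi$ is steerable.

By Lemma 9, $U(\tau)$ is within $O_P(H^{-1/2})$ of a stabilizable model whose optimal feedback is exactly $K^\star(\theta)$. Smoothness of $K^\star$ gives the first claim. The average cost is a smooth function of the stabilizing feedback and is minimized at $K^\star(\theta)$. Its excess is therefore of second order, as in Mania et al. (2019). ∎

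### A.7 Proof of Proposition 1

A $k$-step rule is a polynomial of degree at most $k$ in $(\widehat\Gamma,\widehat\Sigma)$, so it suffices to treat such polynomials.

Let $\theta(t)=\bar\theta+tE$ for $|t|\le\delta$, with $\delta$ small enough that these users lie in $\mathcal U$ and are stabilized. Their closed loop is $F(t)=\bar F+tI$. The polynomial
$$\chi(t)=\det\big(F(t)\otimes F(t)-I\big)$$
is monic of degree $\nu=2n^2$. By (2) and Cramer's rule, every entry of the stationary moments $\Sigma(t)$ and $\theta(t)\Sigma(t)$ is a polynomial of degree at most $\nu$ divided by $\chi(t)$.

By Lemma 8, the estimator converges in $L^2$ to its value at these moments. Its $(1,1)$ entry therefore converges to a polynomial of degree at most $k\nu$ divided by $\chi^k$. The true entry is $\bar\theta_{11}+t$. So the limiting error in this entry is $\beta(t)/\chi(t)^k$, where $\beta$ is monic of degree $k\nu+1$.

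Chebyshev's theorem says that a monic polynomial of degree $j$ has maximum modulus at least $2(\delta/2)^j$ on $[-\delta,\delta]$. Some user thus has limiting error at least
$$\frac{2(\delta/2)^{k\nu+1}}{\max_{|t|\le\delta}|\chi(t)|^k}.$$
Squaring gives the claim. ∎

## Appendix B. Algorithm

**Algorithm 1: Steered exploration and $k$-step adaptation**

**Require:** rule $(\theta_0,M,\alpha_1,\dots,\alpha_k)$, nominal gains $\bar g$, residual $\Psi$, map $R$, ball $\mathcal Y$, length $H$.

For each incoming user:

1. Set $y_0=0$.
2. For $j=0,1,\dots$, until $H$ transitions have been collected:
   - Continue the trajectory $\tau$ for up to $2^j$ steps with gains $\bar g+Ry_j$.
   - Compute this epoch's moments and obtain $y_{j+1}$ from (4).
3. For $i=1,\dots,k$, set $\theta_i=\theta_{i-1}-\alpha_i(\theta_{i-1}\widehat\Sigma-\widehat\Gamma)M$.
4. Plan in the adapted model $U(\tau)=\theta_k$.
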